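\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\RR{\mathbb{R}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\pp{\mathbf{p}}

\begin{document}

\title{Weighted Average-convexity and Market Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine what weighted average-convexity implies for groups of players.
First, for every weight system, we characterize the games and the payoffs obtained from a weighted average-convex game and its weighted Shapley values by merging players of equal priority.
With a single priority, a game arises in this way if and only if each of its indecomposable subgames has a full-dimensional core.
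These games are dense among the totally balanced games, and every point in the relative interior of their core comes from the Shapley value of an average-convex game.
Second, we prove that a smooth market with any number of traders becomes average-convex when coalitions pay a suitable logarithmic set-up cost, and that this order cannot be lowered.
Finally, we deduce that the classical theorems on convex games concerning population monotonicity, the kernel and the bargaining set fail for average-convex games, and that testing membership in their core is coNP-hard.
\end{abstract}

\section{Introduction}

A cooperative game with transferable utility specifies the amount that each coalition of a finite set $N$ of players can earn. There are two classical ways to divide the earnings of $N$. The value of Shapley (1953) rewards players according to their marginal contributions. The core collects the divisions that no coalition can improve upon. These requirements may conflict, and one would like to know in which situations they do not.

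Shapley (1971) proved that there is no conflict in convex games. Sprumont (1990) and I\~narra and Usategui (1993) found that it suffices for marginal contributions to increase on average over each coalition, a property called average-convexity. Skoda and Venel (2022) adapted this property to the weight systems of Kalai and Samet (1987), in which players have both weights and priorities. They proved that the weighted Shapley value of a weighted average-convex game lies in its core.

How much more general than convexity are these conditions? They pass to subgames, so the games that satisfy them are totally balanced. By Shapley and Shubik (1969), the totally balanced games are the games generated by markets. Thus weighted average-convexity lies somewhere between convex games and market games. Average-convexity is usually listed among the relaxations of convexity (see Bando et al., 2026, for a recent list). We show that it reaches, in a precise sense, all the way to market games.

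Our first goal is a converse to the theorem of Skoda and Venel. A player often stands for a group of individuals, which is one of the standard reasons for using weights. Suppose that the game among the individuals is weighted average-convex, and that one observes only the worth of unions of groups and the total payoff of each group. If the underlying game were convex, the observed game would be convex too. We give an exact description of the possible observations, for every weight system, when the members of a group share a priority (Theorem~\ref{th:main}). The description does not depend on the weights. With a single priority, a game can be observed if and only if each of its indecomposable subgames has a full-dimensional core, and the payoffs can then be any point in the relative interior of the core (Theorem~\ref{th:single}). In particular, every totally balanced game is arbitrarily close to a game obtained from an average-convex game by merging players.

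The closest results that we know are the following. Shapley and Shubik (1975) represent each core point of a totally balanced game as a competitive payoff of a market. In large smooth markets the value approaches the competitive payoff (Shapley, 1964; Aumann and Shapley, 1974). We use both ideas. They lead to an approximation, however, and give neither average-convexity nor exact membership in the core of a finite game. Monderer, Samet and Shapley (1992) represent each core point as a weighted Shapley value by varying the weights. Here the weights are fixed in advance and may all be equal. In spirit, Theorem~\ref{th:main} resembles the Sonnenschein--Mantel--Debreu theorem (Debreu, 1974), which identifies the few properties of individual demand that survive aggregation.

Our construction uses large groups with strong internal complementarities. The second goal is to show that average-convexity also occurs in ordinary markets. We prove that a smooth market is average-convex as soon as a coalition of $s$ traders pays a set-up cost $K(1+\frac12+\dots+\frac1s)$, where $K$ depends only on the smoothness and curvature bounds (Theorem~\ref{th:market}). The Shapley value is then exactly in the core, whatever the number of traders. This is a finite counterpart of the limit theorems of Mas-Colell (1977) and Wooders and Zame (1987). A cost of smaller order does not suffice in general.

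These theorems carry properties of market games over to average-convex games. We obtain average-convex games without a population monotonic allocation scheme, and others whose kernel is not contained in the core. We also show that testing core membership is coNP-hard. Lastly, the class of games in Theorem~\ref{th:single} is preserved by exactly the communication graphs that preserve convexity.

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:main} states the two characterizations and proves that their conditions are necessary. Section~\ref{sec:constr} contains the construction. Section~\ref{sec:market} treats smooth markets, and Section~\ref{sec:cons} draws the consequences. Three technical proofs are placed in the appendices.

\section{TU-games and Weighted Shapley Value}\label{sec:def}

\subsection{TU-games}

A \emph{game} on a set $N$ of $n$ players is a function $v:2^N\to\RR$ with $v(\emptyset)=0$. Its restriction to the subsets of $T$ is the \emph{subgame} $v^T$. For a vector $x$, we write $x(S)=\sum_{i\in S}x_i$, and $x_S$ denotes the vector equal to $x$ on $S$ and to $0$ elsewhere. The indicator vector of $S$ is $\one_S$, and $e_i=\one_{\{i\}}$. We set $H_s=1+\frac12+\dots+\frac1s$ and $H_0=0$.

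The \emph{core} is
\[
\mathcal C(v)=\{x\in\RR^N:\ x(N)=v(N),\ x(S)\ge v(S)\text{ for all }S\subseteq N\}.
\]
It is \emph{full-dimensional} if it has dimension $n-1$. Equivalently, some core point satisfies $x(S)>v(S)$ for all $S\ne\emptyset,N$. Such points then form its relative interior. A game is \emph{totally balanced} if all its subgames have a non-empty core. These games form a closed cone.

Let $\partial_iv(S)=v(S)-v(S\setminus\{i\})$, which is $0$ when $i\notin S$. The game is \emph{convex} if $\partial_iv(S)\le\partial_iv(T)$ whenever $i\in S\subseteq T$. The unanimity game $u_A$ equals $1$ on the supersets of $A$ and $0$ elsewhere. Every game is written uniquely as $v=\sum_{A\neq\emptyset}\lambda_A(v)u_A$, where $\lambda_A(v)=\sum_{R\subseteq A}(-1)^{|A\setminus R|}v(R)$.

A set $S\subseteq T$ \emph{separates} $v^T$ if $v(R)=v(R\cap S)+v(R\setminus S)$ for all $R\subseteq T$. For $T\neq\emptyset$, the subgame $v^T$ is \emph{indecomposable} if only $\emptyset$ and $T$ separate it. If $S$ separates $v^T$, then a subset of $S$ separates $v^S$ if and only if it separates $v^T$. Hence the separating sets are closed under intersection and complement. The minimal non-empty ones partition $T$, and we call them the \emph{components} of $v^T$. Their subgames are indecomposable, and $v(R)=\sum_Q v(R\cap Q)$ for $R\subseteq T$, where $Q$ runs over the components.

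\subsection{Weighted Shapley value and weighted average-convexity}

A \emph{weight system} $(\omega,\Sigma)$ consists of a vector $\omega\in\RR^N_{++}$ and an ordered partition $\Sigma=(N_1,N_2,\dots)$ of $N$. The players in $N_k$ have \emph{priority} $k$. For $S\neq\emptyset$, let $p(S)$ be the highest priority in $S$, let $\overline S$ be the set of members of $S$ with this priority, and let $\underline S=S\setminus\overline S$.

The \emph{weighted Shapley value} $\Phi^\omega$ is the linear map with $\Phi_i^\omega(u_A)=\omega_i/\omega(\overline A)$ for $i\in\overline A$, and $\Phi^\omega_i(u_A)=0$ otherwise. Its coordinates add up to $v(N)$.

A pair $(S,T)$ is \emph{admissible} if $\emptyset\ne S\subseteq T$ and $p(S)=p(T)$. In that case $\overline S\subseteq\overline T$ and $\underline S\subseteq\underline T$.

\begin{definition}[Skoda and Venel, 2022]
A game is \emph{$(\omega,\Sigma)$-convex}, or \emph{weighted average-convex} for $(\omega,\Sigma)$, if every admissible pair satisfies
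\begin{equation}\label{eq:wac}
\sum_{i\in\overline S}\omega_i\big(\partial_iv(T)-\partial_iv(S)\big)\ge0 .
\end{equation}
\end{definition}

With a single priority and equal weights, one obtains the Shapley value $\Phi$ and the \emph{average-convex} games. The $(\omega,\Sigma)$-convex games form a convex cone that contains the convex games. Multiplying all weights by the same positive constant changes neither this cone nor $\Phi^\omega$.

We use the following version of the integral formula of Owen (1972).

\begin{lemma}\label{lem:int}
Let $R_t$ be the random subset of $\overline T$ that contains each $j\in\overline T$ independently with probability $e^{-\omega_jt}$. Then
\[
\Phi_i^\omega(v^T)=\int_0^\infty\omega_i\,\E\big[\partial_iv(R_t\cup\underline T)\big]\,dt\quad(i\in\overline T),
\qquad
\Phi_i^\omega(v^T)=\Phi_i^\omega(v^{\underline T})\quad(i\in\underline T).
\]
\end{lemma}

\begin{proof}
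By linearity, take $v=u_A$ with $A\subseteq T$. All terms vanish if $i\notin A$. If $i\in A\cap\overline T$, the integrand is $\omega_ie^{-t\omega(\overline A)}$, which gives the first formula. For $i\in\underline T$, both sides of the second formula vanish if $A$ meets $\overline T$, and they agree by definition otherwise.
\end{proof}

\section{Weighted average-convexity and Groups of players}\label{sec:main}

\subsection{Refinements and strictly stable schemes}

A \emph{refinement} of $(N,v)$ is a game $(\hat N,\hat v)$ together with a partition of $\hat N$ into non-empty groups $(B_i)_{i\in N}$ such that
\[
\hat v(\hat S)=v(S)\quad\text{for all }S\subseteq N,\qquad\text{where }\hat S=\bigcup_{i\in S}B_i .
\]
The elements of $\hat N$ are called \emph{individuals}, and $v$ is the \emph{quotient} of $\hat v$ in the sense of Owen (1977). When $\Sigma$ is given, each member of $B_i$ receives the priority of $i$.

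A \emph{scheme} is a family $x=(x^T)_{T\subseteq N}$ with $x^T\in\RR^T$. A refinement with weights $\hat\omega$ \emph{induces} the scheme
\[
x_i^T=\sum_{a\in B_i}\Phi_a^{\hat\omega}\big(\hat v^{\hat T}\big).
\]

An \emph{$m$-splitting} is a refinement in which all groups have $m$ members and $\hat v(A)$ depends only on the numbers $|A\cap B_i|$. Given $(\omega,\Sigma)$, each member of $B_i$ then receives the weight $\omega_i/m$. We call the splitting $(\omega,\Sigma)$-convex if it is weighted average-convex for these weights and priorities.

For an admissible pair $(S,T)$, define a game on $\overline T$ by
\[
d_{S,T}(R)=\Big(v(R\cup\underline T)-v\big((R\setminus S)\cup\underline T\big)\Big)-\Big(v\big((R\cap S)\cup\underline S\big)-v(\underline S)\Big).
\]
It measures how much the presence of players outside $S$ adds to the contribution of $R\cap S$. The pair is \emph{neutral} if $d_{S,T}=0$. With a single priority, this means that $S$ separates $v^T$.

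\begin{definition}
A scheme $x$ is \emph{strictly stable} for $v$ and $\Sigma$ if:
\begin{itemize}
\item[(S1)] for every $T\neq\emptyset$, $x^T(T)=v(T)$, and $x_i^T=x_i^{\underline T}$ for all $i\in\underline T$;
\item[(S2)] for every neutral pair, $x_i^T=x_i^S$ for all $i\in\overline S$;
\item[(S3)] for every other admissible pair, $x^T(\overline S)>x^S(\overline S)$.
\end{itemize}
\end{definition}

\begin{remark}\label{rem:core}
These conditions do not involve the weights, and they imply $x^T\in\mathcal C(v^T)$. Indeed, let $S\subseteq T$ meet $N_k$. By (S1), deleting the players of priority above $k$ from $S$ and $T$ does not change the payoffs in $N_k$. Thus $x^T(S\cap N_k)\ge x^S(S\cap N_k)$ by (S2) and (S3). Summing over $k$ gives $x^T(S)\ge v(S)$.
\end{remark}

\subsection{Results}

\begin{theorem}\label{th:main}
Let $(N,v)$ be a game, $(\omega,\Sigma)$ a weight system and $x$ a scheme. The following are equivalent.
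\begin{enumerate}
\item $x$ is induced by a weighted average-convex refinement of $v$, with priorities given by $\Sigma$ and arbitrary positive weights.
\item $x$ is strictly stable for $v$ and $\Sigma$.
\item For every sufficiently large $m$, $x$ is induced by an $(\omega,\Sigma)$-convex $m$-splitting of $v$.
\end{enumerate}
\end{theorem}

With a single priority, the condition can be read from the cores of the subgames.

\begin{theorem}\label{th:single}
For a game $(N,v)$, the following are equivalent.
\begin{enumerate}
\item $v$ is the quotient of a weighted average-convex game with a single priority.
\item $v$ is the quotient of an average-convex game.
\item Every indecomposable subgame of $v$ has a full-dimensional core.
\end{enumerate}
In this case, the vectors $x^N$ induced by the refinements in 1, or by those in 2, are exactly the points of the relative interior of $\mathcal C(v)$.

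If $v$ is totally balanced and $\varepsilon>0$, then $S\mapsto v(S)+\varepsilon|S|^2$ satisfies these conditions. The closure of the class of games satisfying them is the cone of totally balanced games.
\end{theorem}

Condition 3 was established for convex games by Shapley (1971). Not every totally balanced game satisfies it: the market with one left glove and two right gloves is indecomposable and has a one-point core.

\begin{proof}[Proof of Theorem~\ref{th:single} from Theorem~\ref{th:main}]
Take a single priority and let $x$ be strictly stable. If $v^Q$ is indecomposable, then $x^Q(S)>v(S)$ for $\emptyset\ne S\subsetneq Q$ by (S3). So Condition 3 holds and $x^Q$ is in the relative interior of $\mathcal C(v^Q)$. By (S2), $x^T$ agrees with $x^Q$ on each component $Q$ of $v^T$.

Conversely, assume Condition 3. Choose any $x^Q$ in the relative interior of $\mathcal C(v^Q)$ for each indecomposable $v^Q$, and define $x^T$ component by component. For $S\subseteq T$,
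\[
x^T(S)=\sum_Qx^Q(S\cap Q)\ge\sum_Qv(S\cap Q)=v(S),
\]
with equality exactly when $S$ is a union of components of $v^T$. In that case these are also the components of $v^S$, so $x^T$ and $x^S$ agree on $S$. Hence $x$ is strictly stable.

Theorem~\ref{th:main}, applied with equal weights, now gives the equivalence. It also gives the statement on $x^N$, since $\mathcal C(v)$ is the product of the cores of the components.

If $z\in\mathcal C(v^T)$, then $z+\varepsilon|T|\one_T$ is in the core of the perturbed subgame, and it satisfies the inequality of every $S\ne\emptyset,T$ strictly. The statement on the closure follows from this and Remark~\ref{rem:core}.
\end{proof}

\subsection{Necessary conditions}

By Remark~\ref{rem:core}, the next proposition sharpens Theorem 1 of Skoda and Venel (2022).

\begin{proposition}\label{prop:nec}
If $v$ is $(\omega,\Sigma)$-convex, then the scheme $x^T=\Phi^\omega(v^T)$ is strictly stable.
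\end{proposition}

\begin{proof}
(S1) follows from efficiency and Lemma~\ref{lem:int}. Let $(S,T)$ be admissible and $d=d_{S,T}$. For $i\in\overline S$ and $R\subseteq\overline T$, we have $\partial_id(R)=\partial_iv(R\cup\underline T)-\partial_iv((R\cap S)\cup\underline S)$. Lemma~\ref{lem:int} therefore gives
\begin{equation}\label{eq:diff}
x_i^T-x_i^S=\int_0^\infty\omega_i\,\E[\partial_id(R_t)]\,dt ,
\end{equation}
which proves (S2).

Let $D(R)=\sum_{i\in\overline S}\omega_i\partial_id(R)$. If $R\cap S=\emptyset$, then $D(R)=d(R)=0$. Otherwise $D(R)\ge0$, by \eqref{eq:wac} for the pair $((R\cap S)\cup\underline S,\,R\cup\underline T)$. Suppose that $d\ne0$, and let $R$ be minimal with $d(R)\ne0$. Then $R$ meets $S$, and $D(R)=\omega(R\cap S)\,d(R)$ is non-zero, hence positive. The event $R_t=R$ has positive probability for all $t>0$. Summing \eqref{eq:diff} over $\overline S$ gives (S3).
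\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, $1\Rightarrow2$]
Apply Proposition~\ref{prop:nec} to $\hat v$ and sum over groups. This gives (S1), and $x^T(\overline S)\ge x^S(\overline S)$ for all admissible pairs. If $(\hat S,\hat T)$ is neutral for $\hat v$, then $(S,T)$ is neutral for $v$, and $x^T$ and $x^S$ agree on $\overline S$.

Otherwise $x^T(\overline S)>x^S(\overline S)$, and we must check that $(S,T)$ is not neutral for $v$. Let $S'=T\setminus\overline S$. By (S1),
\[
d_{S,T}(\overline T)=\big(x^T(\overline S)-x^S(\overline S)\big)+\big(x^T(\overline T\setminus S)-x^{S'}(\overline T\setminus S)\big).
\]
The second term is non-negative, because either $\overline T\setminus S$ is empty or $(S',T)$ is admissible. Hence $d_{S,T}(\overline T)>0$.
\end{proof}

The implication $3\Rightarrow1$ is immediate. The next section proves $2\Rightarrow3$.

\section{Construction of the refinement}\label{sec:constr}

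We treat one priority at a time. We first build a market whose competitive payoffs are the prescribed ones. Its discretization satisfies the required inequalities up to an error of order $1/m$. A vanishing correction absorbs this error, and a convexity argument makes the payoffs exact. Neutral pairs leave no slack, so every step has to preserve the corresponding equalities.

After rescaling, we assume that $\omega_i\le1$ for all $i$ and that the members of $B_i$ have weight $\omega_i$.

\subsection{One priority level}

Fix $k$. Let $P=N_k$, and let $N_{<k}$ be the set of players of lower priority. A \emph{system} $\xi$ is a family of vectors $\xi^{R,U}\in\RR^P$, indexed by $R\subseteq P$ and $U\subseteq N_{<k}$, such that $\xi^{R,U}$ vanishes outside $R$. It defines games $v_U(R)=\xi^{R,U}(R)$ on $P$.

A \emph{test} is a quadruple $q=(S,T,U,W)$ with $\emptyset\ne S\subseteq T\subseteq P$ and $U\subseteq W\subseteq N_{<k}$. Let
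\[
d_q(R)=v_W(R)-v_W(R\setminus S)-v_U(R\cap S)\qquad(R\subseteq T),
\]
and call $q$ \emph{neutral} if $d_q=0$. The system is \emph{strict} if $(\xi^{T,W})_S=\xi^{S,U}$ for all neutral tests, and $\xi^{T,W}(S)>\xi^{S,U}(S)$ for all other tests.

A strictly stable scheme $x$ yields a strict system by $\xi_i^{R,U}=x_i^{R\cup U}$ for $i\in R$. Indeed, (S1) gives $v_U(R)=v(R\cup U)-v(U)$, so that $d_q=d_{S\cup U,T\cup W}$.

Let $\xi$ be any strict system. For $R\subseteq T$,
\[
d_q(R)=\big(\xi^{R,W}-\xi^{R\cap S,U}\big)(R\cap S)+\big(\xi^{R,W}-\xi^{R\setminus S,W}\big)(R\setminus S).
\]
Each term is non-negative, and it vanishes only if the two vectors agree on the set in question. Therefore
\begin{equation}\label{eq:split}
d_q\ge0\ \text{ for all }q,\qquad
\xi^{R,W}=\xi^{R\cap S,U}+\xi^{R\setminus S,W}\ \text{ for neutral }q\text{ and }R\subseteq T.
\end{equation}

A \emph{family} is a collection $F=(F_U)_{U\subseteq N_{<k}}$ of real functions on $\{0,\dots,m\}^P$, or on $\RR_+^P$, that vanish at $0$. For a test $q$ and a vector $y$ vanishing outside $T$, set
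\[
F_q(y)=F_W(y)-F_W(y_{T\setminus S})-F_U(y_S).
\]
The family is \emph{adapted to $\xi$} if $F_q=0$ for every neutral test.

For a function $g$ on $\{0,\dots,m\}^P$, let $L_ig(y)=\omega_iy_i\big(g(y)-g(y-e_i)\big)$, with $L_ig(y)=0$ if $y_i=0$. Let $L_S=\sum_{i\in S}L_i$. Note that
\begin{equation}\label{eq:Lq}
L_iF_q(y)=L_iF_W(y)-L_iF_U(y_S)\qquad(i\in S).
\end{equation}
A family on $\{0,\dots,m\}^P$ is \emph{feasible} if $L_SF_q(y)\ge0$ for every test $q$ and every $y$ with support $T$.

Finally, let $Y(t)$ have independent binomial coordinates with parameters $m$ and $e^{-\omega_jt}$, $j\in P$. Define a system $\Psi(F)$ by
\[
\Psi(F)_i^{R,U}=\int_0^\infty\E\big[L_iF_U(Y(t)_R)\big]\,dt .
\]
By Lemma~\ref{lem:int}, this is the total weighted Shapley payoff of $B_i$ in the game $A\mapsto F_U\big((|A\cap B_j|)_{j\in P}\big)$ on $\hat R$. In particular,
\begin{equation}\label{eq:eff}
\Psi(F)^{R,U}(R)=F_U(m\one_R).
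\end{equation}

\begin{proposition}\label{prop:level}
If $\xi$ is strict, then for every sufficiently large $m$ there is a feasible family $F$ with $\Psi(F)=\xi$.
\end{proposition}

The proof rests on three lemmas. In them, $\xi$ is a fixed strict system, and $C$ and $c_0$ denote positive constants that do not depend on $m$ or on the point considered. For a function $g$ on $\RR^P_+$, let $M_ig(z)=z_i\,\partial g(z)/\partial z_i$, with $M_ig(z)=0$ if $z_i=0$. For $\rho>1$, consider the polyhedral cones
\[
\mathcal K_R(\rho)=\{z\in\RR_+^P:\ z=z_R,\ z_i\le\rho z_j\text{ for all }i,j\in R\}.
\]

\begin{lemma}\label{lem:market}
There are $\rho>1$ and a family $h$ of continuous functions on $\RR^P_+$, adapted to $\xi$, such that:
\begin{itemize}
\item[(a)] where $z_i>0$, $h_U$ is twice differentiable in $z_i$, with $|\partial h_U/\partial z_i|\le C$ and $|\partial^2h_U/\partial z_i^2|\le C/z_i$;
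\item[(b)] $\sum_{i\in S}\big(M_ih_W(z)-M_ih_U(z_S)\big)\ge0$ for every test and every $z$ with support $T$;
\item[(c)] $h_U(z)=\xi^{R,U}\cdot z$ for $z\in\mathcal K_R(\rho)$.
\end{itemize}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:market}.
\end{proof}

The weights enter through the choice of the grid. In the next lemma, the exponents $1/\omega_i$ bring the process $Y(t)$ back to the diagonal, where (c) applies.

\begin{lemma}\label{lem:disc}
Let $J_U(y)=h_U(z(y))$, where $z_i(y)=(y_i/m)^{1/\omega_i}$. Then $J$ is adapted to $\xi$, and $\Psi(J)\to\xi$ as $m\to\infty$. Moreover, $L_SJ_q(y)\ge-C/m$ for every test $q$ and every $y$ with support $T$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:disc}.
\end{proof}

The correction is the multilinear extension of $v_U$, evaluated near the origin on a logarithmic scale.

\begin{lemma}\label{lem:corr}
Let $\delta=m^{-1/(n+1)}$, and define
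\[
\gamma_R(y)=\prod_{i\in R}\delta H_{y_i},\qquad \Gamma_U=\sum_{\emptyset\ne R\subseteq P}\lambda_R(v_U)\,\gamma_R .
\]
Then $\Gamma$ is adapted to $\xi$, and $\Psi(\Gamma)\to0$ as $m\to\infty$. For large $m$, we have $L_S\Gamma_q(y)\ge c_0\,m^{-n/(n+1)}$ for every non-neutral test $q$ and every $y$ with support $T$.
\end{lemma}

\begin{proof}
We have $\gamma_R(y_S)=\gamma_R(y)$ if $R\subseteq S$, and $\gamma_R(y_S)=0$ otherwise. Likewise, the game $v_U(\,\cdot\,\cap S)$ has coefficient $\lambda_R(v_U)$ if $R\subseteq S$, and $0$ otherwise. The same holds for $T\setminus S$ and $v_W$. Hence
\begin{equation}\label{eq:Gq}
\Gamma_q(y)=\sum_{\emptyset\ne R\subseteq T}\lambda_R(d_q)\,\gamma_R(y),
\end{equation}
and $\Gamma$ is adapted.

If $i\in R$ and $y_i\ge1$, then
\begin{equation}\label{eq:Lgamma}
L_i\gamma_R(y)=\omega_i\,\delta^{|R|}\prod_{j\in R\setminus\{i\}}H_{y_j},
\end{equation}
and otherwise $L_i\gamma_R(y)=0$. So the payoffs generated by $\gamma_R$ are non-negative. By \eqref{eq:eff}, their sum is at most $(\delta H_m)^{|R|}$, which tends to $0$. Thus $\Psi(\Gamma)\to0$.

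Let $q$ be non-neutral, and let $r\le n$ be the least size of a set $R$ with $d_q(R)\ne0$. Then $\lambda_R(d_q)=0$ for $|R|<r$. For $|R|=r$, we have $\lambda_R(d_q)=d_q(R)\ge0$ by \eqref{eq:split}. One of these coefficients is positive, and its set meets $S$, because $d_q$ vanishes on sets disjoint from $S$. If $y$ has support $T$, then $1\le H_{y_j}\le H_m$ for $j\in T$. By \eqref{eq:Gq} and \eqref{eq:Lgamma},
\[
L_S\Gamma_q(y)\ge\delta^r\big(2c_0-C\delta H_m^n\big).
\]
Since $\delta H_m^n\to0$, this is at least $c_0\delta^n$ for large $m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:level}]
The family $J+\Gamma$ is adapted to $\xi$, so it satisfies the inequalities of neutral tests with equality. By Lemmas~\ref{lem:disc} and~\ref{lem:corr}, it satisfies those of the other tests for large $m$. Thus it is feasible for large $m$, and $\Psi(J+\Gamma)\to\xi$.

Let $V$ be the set of systems $\zeta$ such that every neutral test of $\xi$ is neutral for $\zeta$ and satisfies $(\zeta^{T,W})_S=\zeta^{S,U}$. This is a finite-dimensional linear space containing $\xi$. If $F$ is adapted to $\xi$, then $\Psi(F)\in V$: neutrality follows from \eqref{eq:eff}, and the equality of payoffs from \eqref{eq:Lq}. Moreover, every $\zeta\in V$ close enough to $\xi$ is strict and has the same neutral tests as $\xi$.

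Choose such systems $\zeta_0,\dots,\zeta_{\dim V}$ as the vertices of a simplex of $V$ with $\xi$ in its interior. Applying the first paragraph to each $\zeta_j$ gives feasible families $F_j$ with $\Psi(F_j)\in V$ and $\Psi(F_j)\to\zeta_j$. Barycentric coordinates depend continuously on the vertices. So for all large $m$, $\xi$ is a convex combination of the $\Psi(F_j)$. The same combination of the $F_j$ is feasible, and $\Psi$ maps it to $\xi$ by linearity.
\end{proof}

\subsection{Assembling the levels}

\begin{proof}[Proof of Theorem~\ref{th:main}, $2\Rightarrow3$]
Let $m$ be large. For each $k$, let $F^k$ be given by Proposition~\ref{prop:level} for the system that $x$ defines at priority $k$. For a coalition $A$ of individuals, let $y_i=|A\cap B_i|$, let $y^k=(y_i)_{i\in N_k}$, and let $U_k(y)=\{j\in N_{<k}:y_j>0\}$. Define
\[
\hat v(A)=\sum_kF^k_{U_k(y)}(y^k)+\Lambda\,\beta(A),\qquad \beta(A)=-\sum_{i\in N}y_i(m-y_i),
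\]
where $\Lambda>0$ is chosen below. The game $\beta$ is convex and vanishes on unions of groups.

Let $p(A)=k$, $i\in N_k$ and $a\in A\cap B_i$. In the sum defining $\hat v$, the terms of index above $k$ vanish for both $A$ and $A\setminus\{a\}$, and those of index below $k$ do not depend on $y_i$. Hence, with $U=U_k(y)$,
\begin{equation}\label{eq:marg}
\partial_a\hat v(A)=F_U^k(y^k)-F_U^k(y^k-e_i)+\Lambda(2y_i-m-1).
\end{equation}

\noindent\underline{The game $\hat v$ is $(\omega,\Sigma)$-convex.}
Let $(A,A')$ be an admissible pair of priority $k$, with count vectors $y\le y'$. Let $S$ and $T$ be the supports of $y^k$ and $y'^k$, and let $q=(S,T,U_k(y),U_k(y'))$. By \eqref{eq:marg}, the left side of \eqref{eq:wac} for this pair is the sum of a term independent of $\Lambda$ and of
\[
2\Lambda\sum_{i\in S}\omega_iy_i(y_i'-y_i).
\]
If $y_i=y_i'$ for all $i\in S$, the first term is $L_SF_q^k(y'^k)\ge0$ and the second is zero. Otherwise the second term is at least $2\Lambda\min_i\omega_i$. There are finitely many pairs, so \eqref{eq:wac} holds for all of them when $\Lambda$ is large.

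\smallskip
\noindent\underline{The game $\hat v$ refines $v$ and induces $x$.}
The game $\beta$ is a sum of games, each of which depends on one group only and gives this group the worth $0$. So it contributes nothing to the total payoff of a group in a subgame on $\hat T$. For $i\in\overline T$ and $k=p(T)$, Lemma~\ref{lem:int} and \eqref{eq:marg} then show that $B_i$ receives $\Psi(F^k)_i^{\overline T,\underline T}=x_i^T$. For $i\in\underline T$, it receives $x_i^{\underline T}=x_i^T$, by Lemma~\ref{lem:int}, induction on $|T|$ and (S1). By efficiency, $\hat v(\hat T)=x^T(T)=v(T)$.
\end{proof}

\section{Average-convexity and Smooth markets}\label{sec:market}

From now on there is a single priority and the weights are equal.

Consider traders with quasi-linear utilities who exchange $\ell$ goods and money. Let $\pi_i(\pp)$ be the highest utility that trader $i$ can reach by trading at prices $\pp$. The excess demand of this trader is $-\nabla\pi_i(\pp)$. The prices that clear the market of a coalition $S$ therefore minimize $\sum_{i\in S}\pi_i$, and the minimum is the worth of $S$. We take this standard dual description as the definition.

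\begin{definition}
Let $0<\kappa\le b$. A \emph{$(b,\kappa)$-smooth market} consists of $C^3$ functions $(\pi_i)_{i\in N}$ on an open convex set $\Omega\subseteq\RR^\ell$ such that:
\begin{itemize}
\item the derivatives of orders $1$, $2$ and $3$ of each $\pi_i$ have Euclidean operator norm at most $b$;
\item all eigenvalues of $\nabla^2\pi_i$ are at least $\kappa$;
\item for every $z\in\RR_+^N\setminus\{0\}$, the function $\sum_iz_i\pi_i$ has a minimizer $\pp(z)\in\Omega$.
\end{itemize}
Its game is $v(S)=\min_\Omega\sum_{i\in S}\pi_i$.
\end{definition}

\begin{theorem}\label{th:market}
Let $v$ be the game of a $(b,\kappa)$-smooth market, and let $K=8b^4/\kappa^3$. Let $c$ be a cost function with $c(0)=0$ and
\begin{equation}\label{eq:cost}
2c(s)-c(s-1)-c(s+1)\ge\frac{K}{s(s+1)}\qquad(1\le s<n),
\end{equation}
for instance $c(s)=KH_s$. Then the game $S\mapsto v(S)-c(|S|)$ is average-convex, and so its Shapley value is in its core.
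\end{theorem}

The constant depends neither on the number of traders nor on the number of goods, and the traders may all be different. Taking $c(s)=KH_s$ gives, for the market without costs,
\[
\sum_{i\in S}\Phi_i(v)\ge v(S)-KH_{|S|}\qquad\text{for all }S\subseteq N.
\]

Let $f(z)=\min_\Omega\sum_iz_i\pi_i$, and denote its partial derivatives by subscripts.

\begin{lemma}\label{lem:third}
On $\RR_+^N\setminus\{0\}$, the function $f$ is $C^3$, with $f_i(z)=\pi_i(\pp(z))$ and $|f_{iij}(z)|\le K/(2z(N)^2)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:third}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:market}]
Let $i\in S$ and $s=|S|$. Integration by parts gives
\[
\partial_iv(S)=\pi_i(\pp(\one_S))+r_i(S),\qquad
r_i(S)=-\int_0^1\theta\,f_{ii}(\one_{S\setminus\{i\}}+\theta e_i)\,d\theta .
\]
This also holds for $s=1$, since $f$ is linear on each axis. For $j\notin S$, Lemma~\ref{lem:third} yields
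\begin{align*}
r_i(S\cup\{j\})-r_i(S)&\ge-\frac K2\int_0^1\!\!\int_0^1\frac{\theta\,d\tau\,d\theta}{(s-1+\theta+\tau)^2}\\
&=-\frac K2\int_0^1\frac{\theta\,d\theta}{(s-1+\theta)(s+\theta)}\ \ge\ -\frac{K}{2s^2}\ \ge\ -\frac K{s(s+1)} .
\end{align*}
By \eqref{eq:cost}, the quantity $r_i(S)-c(s)+c(s-1)$ is non-decreasing in $S$. So for the game with costs and $S\subseteq T$, the left side of \eqref{eq:wac} with unit weights is at least
\[
\sum_{i\in S}\pi_i(\pp(\one_T))-\sum_{i\in S}\pi_i(\pp(\one_S)).
\]
This is non-negative, because $\pp(\one_S)$ minimizes $\sum_{i\in S}\pi_i$.
\end{proof}

\begin{example}[The logarithm is needed]\label{ex:quad}
Let $\pi_i(\pp)=\|\pp\|^2-2a_i\cdot\pp$, where $\|a_i\|\le r$ and $r\ge1$. On the open ball of radius $2r$, this is a $(6r,2)$-smooth market. Hence $K=6^4r^4$. Its game is $v(S)=-\|a(S)\|^2/|S|$ for $S\neq\emptyset$, where $a(S)=\sum_{i\in S}a_i$.

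Take $\ell=1$ and $n=3k$, with $k$ traders of each type $a_i=-1,0,1$. A trader of type $0$ who joins a coalition $R$ of size $s\ge1$ contributes $a(R)^2/(s(s+1))$. If $R$ is drawn uniformly among the sets of $s$ other traders, then $\E[a(R)^2]=2k\,\frac{s(n-1-s)}{(n-1)(n-2)}$. So the Shapley value gives the traders of type $0$ a total of
\[
\frac kn\sum_{s=1}^{n-1}\frac{2k\,(n-1-s)}{(s+1)(n-1)(n-2)}=\Big(\frac29+o(1)\Big)\ln n .
\]
Since $v(N)=0$, the other $2k$ traders receive the opposite amount, although their coalition is worth $0$. With a cost $c$, their total payoff falls by $\frac23c(3k)$ and their worth falls by $c(2k)$. If $c(s)=o(\ln s)$, the Shapley value is therefore outside the core for large $k$, and the game is not average-convex.
\end{example}

\section{Consequences}\label{sec:cons}

\subsection{Population monotonicity, kernel and bargaining set}

A scheme with $x^T(T)=v(T)$ for all $T$ is a \emph{population monotonic allocation scheme} (PMAS) if $x_i^S\le x_i^T$ whenever $i\in S\subseteq T$. Sprumont (1990) showed that convex games have one, and that the glove market with two traders on each side does not.

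\begin{example}[An average-convex game without a PMAS]
Let $N=\{1,2,3,4\}$, $0<\varepsilon<1/6$, and
\[
v(S)=\min\big(|S\cap\{1,3\}|,\,|S\cap\{2,4\}|\big)+\varepsilon|S|^2 .
\]
A minimum of additive games is totally balanced, so Theorem~\ref{th:single} gives an average-convex refinement $\hat v$. Summing a PMAS of $\hat v$ over groups would give a PMAS $x$ of $v$. With braces omitted, we would then have $v(123)\ge v(12)+x_3^{23}$ and $v(234)\ge v(34)+x_2^{23}$. Adding these inequalities gives $2+18\varepsilon\ge3+12\varepsilon$, which is false.\footnote{This corrects a passing remark in the introduction of Skoda and Venel (2022), on which their results do not rely. We claim no priority for this particular consequence: average-convexity and PMAS are also the subject of a working paper by Mar\'in-Solano and Rafels (1996), which we have not been able to consult.}
\end{example}

The \emph{excess} of $S$ at $z$ is $v(S)-z(S)$. Let $s_{ij}(z)$ be the largest excess of a coalition that contains $i$ but not $j$. An efficient and individually rational $z$ with $s_{ij}(z)=s_{ji}(z)$ for all $i\ne j$ belongs to the kernel, which is contained in the bargaining set (Davis and Maschler, 1965). The kernel meets the core whenever the core is non-empty (Schmeidler, 1969). In a convex game, the kernel is a single point and the bargaining set equals the core (Maschler, Peleg and Shapley, 1972).

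\begin{proposition}
Some average-convex game has a kernel point outside its core. Its kernel is therefore not a single point, and its bargaining set differs from its core.
\end{proposition}

\begin{proof}
We perturb the five-person market of Postlewaite and Rosenthal (1974), which was analyzed by Maschler (1976). Let
\[
v(S)=\min\big(8|S\cap\{1,2\}|,\ 4|S\cap\{3,4,5\}|\big)+\tfrac1{12}|S|(|S|-5),\qquad z=(3,3,2,2,2).
\]
Then $z(N)=v(N)=12$. The six coalitions formed by one player of $\{1,2\}$ and two players of $\{3,4,5\}$ have excess $1/2$. All other coalitions except $\emptyset$ and $N$ have negative excess. For all $i\ne j$, one of the six contains $i$ but not $j$.

By Theorems~\ref{th:main} and~\ref{th:single}, $v$ has an average-convex $m$-splitting. Let $\hat z$ give $z_i/m$ to each member of $B_i$. After adding a large multiple of the convex game $\beta$, we may assume that every coalition which is not a union of groups has negative excess at $\hat z$. Then $\hat z$ is efficient and individually rational, and it is outside the core. For individuals $a,a'$ in different groups, $s_{aa'}(\hat z)=s_{a'a}(\hat z)=1/2$. Within a group the two numbers are equal by symmetry. So $\hat z$ is in the kernel.
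\end{proof}

\subsection{Testing membership in the core}

For convex games, core membership can be tested in polynomial time by minimizing a submodular function (Gr\"otschel, Lov\'asz and Schrijver, 1981).

\begin{proposition}
Testing core membership is coNP-hard for average-convex games given by a circuit that computes their rational worths.
\end{proposition}

\begin{proof}
We use the NP-complete problem Exact Cover (Karp, 1972). Let $a_1,\dots,a_{n-1}$ be the indicator vectors of given non-empty subsets of $\{1,\dots,\ell\}$, and let $a_n=(-1,\dots,-1)$. An exact cover exists if and only if $a(S)=0$ for some $S\ne\emptyset$. We may assume that $a(N)\ne0$.

Let $K=6^4\ell^2$ and $m=4K^2n^5$. Since $H_s<2\sqrt s$, we have $KH_{mn}<m/n^2$. Take a group $B_i$ of $m$ traders of type $a_i$ for each $i$, and set
\[
w(A)=-\frac{\|a(A)\|^2}{|A|}-KH_{|A|}+m\,\beta(A)\qquad(A\neq\emptyset).
\]
This game is average-convex by Theorem~\ref{th:market} and Example~\ref{ex:quad}. Let $z$ give $-1/n^2$ to each trader, so that $z(A)\ge-m/n$ for all $A$. There are three cases for a non-empty $A$.
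\begin{itemize}
\item If $A$ is not a union of groups, then $w(A)\le-m\le z(A)$.
\item If $A=\hat S$ with $a(S)\ne0$, then $w(A)\le-m/|S|\le z(A)$.
\item If $A=\hat S$ with $a(S)=0$, then $w(A)\ge-KH_{mn}>-m/n^2\ge z(A)$.
\end{itemize}
Raise the worth of $\hat N$ to $z(\hat N)$. This adds a non-negative multiple of $u_{\hat N}$, and so preserves average-convexity. A circuit for the resulting game can be built in polynomial time, and $z$ is in its core if and only if there is no exact cover.
\end{proof}

\subsection{Communication games}

Given a graph $G$ on $N$, the communication game of Myerson (1977) is $v^G(S)=\sum_Av(A)$, where $A$ runs over the connected components of the subgraph induced by $S$. The graph is \emph{cycle-complete} if the nodes of each cycle are pairwise adjacent. These are the graphs that preserve convexity (van den Nouweland and Borm, 1991). Among connected graphs, only stars and complete graphs preserve average-convexity (Slikker, 2000), or its weighted version with a single priority (Skoda and Venel, 2022). Passing to quotients restores the larger class of graphs.

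Let $\mathcal R$ be the class of games on $N$ described in Theorem~\ref{th:single}. It contains every weighted average-convex game with a single priority.

\begin{proposition}
We have $v^G\in\mathcal R$ for all $v\in\mathcal R$ if and only if $G$ is cycle-complete.
\end{proposition}

\begin{proof}
Say that a game on $T$ has property $(*)$ if it has a core point at which only separating sets have zero excess. This property is preserved by sums. By the proof of Theorem~\ref{th:single}, a game is in $\mathcal R$ if and only if all its subgames have it.

Suppose that a cycle with node set $T$ contains non-adjacent nodes $i$ and $j$. Let $v=u_{\{i,j\}}$, which is in $\mathcal R$. Let $R$ be the node set of a shortest path from $i$ to $j$ within $T$, and let $l$ be an inner node of this path. Since $v^G(T\setminus\{l\})=v^G(T)=1$, every core point of the subgame of $v^G$ on $T$ gives $l$ the payoff $0=v^G(\{l\})$. But $\{l\}$ does not separate this subgame, because $v^G(R)=1$ and $v^G(R\setminus\{l\})=0$. Hence $v^G\notin\mathcal R$.

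Now let $G$ be cycle-complete. Two nodes are joined by at most one induced path, since two such paths would create a non-complete cycle. Thus a non-empty intersection of connected sets is connected.

Fix $v\in\mathcal R$ and $T\subseteq N$. On $T$, the game $v^G$ is a sum of games $w^G$ with $w(R)=v(R\cap Q)$. Here $Q$ runs over the components of the subgames $v^{T'}$, and $T'$ runs over the connected components of $T$ in $G$. It suffices to prove $(*)$ for one such $w^G$.

Let $I\subseteq T$ be the smallest connected set containing $Q$. The connected components of $R\cap I$ are the non-empty intersections of $I$ with those of $R$. Hence $w^G(R)=w^G(R\cap I)$.

Take a point in the relative interior of $\mathcal C(v^Q)$ and extend it by zero to $T$. Transfer a small positive amount from one member of $Q$ to each member of $I\setminus Q$, and call the result $x$. A non-empty connected set $A\subsetneq I$ does not contain $Q$, so $x(A)>w(A)$. Also $x(I)=w(I)$. Therefore $x(S)\ge w^G(S)$ for all $S\subseteq T$, with equality exactly when $S\cap I$ is $\emptyset$ or $I$. Such sets separate $w^G$, which proves $(*)$.
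\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:market}}\label{app:market}

Choose $\rho>1$ so close to $1$ that, for every test,
\begin{equation}\label{eq:cone}
\xi^{S,U}\cdot a\le\xi^{T,W}\cdot a\qquad\text{for all }a\in\mathcal K_S(\rho^2).
\end{equation}
This is possible because either the two vectors agree on $S$, or the inequality is strict at $a=\one_S$. Write $\mathcal K_R=\mathcal K_R(\rho^2)$. A non-zero element of $\mathcal K_R$ has support exactly $R$.

\smallskip
\noindent\underline{The market.}
We modify the direct market of Shapley and Shubik (1969) by replacing the ray through $\one_R$ with the cone $\mathcal K_R$. For $z\in\RR^P_+$, let
\[
\varphi_U(z)=\max\Big\{\sum_{R\subseteq P}\xi^{R,U}\cdot a^R:\ a^R\in\mathcal K_R,\ \sum_Ra^R=z\Big\}.
\]
This linear program is feasible, as one sees by using singletons, and its feasible set is bounded. By duality, $\varphi_U$ is a minimum of finitely many linear forms on $\RR^P_+$. In particular, it is concave, positively homogeneous, superadditive and Lipschitz.

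Taking $S=T$ in \eqref{eq:cone} gives $\varphi_U\le\varphi_W$ for $U\subseteq W$. Taking $U=W$ gives $\varphi_U(z)\le\xi^{R,U}\cdot z$ whenever $z$ vanishes outside $R$. Equality holds for $z\in\mathcal K_R$, by the choice $a^R=z$.

Let $q$ be neutral and let $z$ vanish outside $T$. Superadditivity and $\varphi_U\le\varphi_W$ give
\[
\varphi_W(z)\ge\varphi_W(z_{T\setminus S})+\varphi_U(z_S).
\]
For the reverse inequality, take an optimal $(a^R)$ for $\varphi_W(z)$. Only sets $R\subseteq T$ occur. For these sets, $a^R_S\in\mathcal K_{R\cap S}$ and $a^R_{T\setminus S}\in\mathcal K_{R\setminus S}$, and \eqref{eq:split} gives
\[
\xi^{R,W}\cdot a^R=\xi^{R\cap S,U}\cdot a_S^R+\xi^{R\setminus S,W}\cdot a^R_{T\setminus S}
=\varphi_U(a^R_S)+\varphi_W(a^R_{T\setminus S}).
\]
Summing over $R$ and using superadditivity proves the reverse inequality. So $\varphi$ is adapted to $\xi$.

\smallskip
\noindent\underline{Smoothing.}
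Let $(\theta_i)_{i\in P}$ be independent random variables with mean $1$ and a common $C^\infty$ density $g$, compactly supported in $(\rho^{-1/2},\rho^{1/2})$. Define
\[
h_U(z)=\E\big[\varphi_U\big((\theta_iz_i)_{i\in P}\big)\big].
\]
Multiplication by $\theta$ preserves supports and commutes with $z\mapsto z_S$. Hence $h$ is adapted to $\xi$. Each $h_U$ is concave, positively homogeneous and Lipschitz, and $h_U\le h_W$ for $U\subseteq W$. Multiplication by $\theta$ also maps $\mathcal K_R(\rho)$ into $\mathcal K_R(\rho^2)$, which proves (c).

The substitution $u_i=\theta_iz_i$ moves the dependence on $z$ into the densities. So $h_U$ is $C^\infty$ on the set of vectors with any given support. To prove (a), fix all coordinates of $z$ and $\theta$ other than the $i$-th. We then have to bound the derivatives of $\phi(s)=\int\psi(\theta s)g(\theta)\,d\theta$, where $\psi$ is Lipschitz with a constant independent of the fixed coordinates. With $g_1(\theta)=\theta g(\theta)$,
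\[
\phi'(s)=\int\psi'(\theta s)g_1(\theta)\,d\theta=\frac1s\int\psi'(u)g_1(u/s)\,du,
\]
and therefore
\[
\phi''(s)=-\frac1s\int\psi'(\theta s)\,\big(\theta g_1(\theta)\big)'\,d\theta .
\]
Thus $|\phi'|\le C$ and $|\phi''(s)|\le C/s$. Averaging over the other coordinates of $\theta$ gives (a).

Finally, let $z$ have support $T$. On $\RR^T_+$, the function $h_W$ lies below its tangent plane at $z$, and by homogeneity this plane passes through the origin. Evaluating it at $z_S$ gives
\[
\sum_{i\in S}M_ih_W(z)\ge h_W(z_S)\ge h_U(z_S)=\sum_{i\in S}M_ih_U(z_S),
\]
where the last equality is Euler's identity on $\RR^S_{++}$. This is (b). \qed

\section{Proof of Lemma~\ref{lem:disc}}\label{app:disc}

The map $y\mapsto z(y)$ preserves supports and commutes with $y\mapsto y_S$, so $J$ is adapted. We claim that
\begin{equation}\label{eq:err}
|L_iJ_U(y)|\le Cy_i/m,\qquad |L_iJ_U(y)-M_ih_U(z(y))|\le C/m .
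\end{equation}
All terms on the left vanish if $y_i=0$. Otherwise let $\alpha=1/\omega_i\ge1$. Let $\chi(u)$ be the value of $h_U$ at the point obtained from $z(y)$ by replacing the $i$-th coordinate with $u^\alpha$. By Lemma~\ref{lem:market}(a), $|\chi'(u)|\le C$ and $|\chi''(u)|\le Cu^{\alpha-2}\le C/u$ on $(0,1]$.

Take $u=y_i/m$. By the chain rule and the mean value theorem,
\[
M_ih_U(z(y))=\omega_iu\,\chi'(u),\qquad L_iJ_U(y)=\omega_iu\,\chi'(u')
\]
for some $u'\in(u-1/m,u)$. This gives the first bound in \eqref{eq:err}, and the second when $y_i=1$. If $y_i\ge2$, then $u'\ge u/2$, so $|\chi'(u)-\chi'(u')|\le2C/(um)$. The second bound follows in this case too.

The inequality $L_SJ_q(y)\ge-C/m$ now follows from \eqref{eq:Lq}, \eqref{eq:err} and Lemma~\ref{lem:market}(b).

Fix $i\in R$ and $t>0$. By the law of large numbers, $z(Y(t)_R)\to e^{-t}\one_R$ in probability. This point is interior to $\mathcal K_R(\rho)$ relative to $\RR^R$. Near it, $M_ih_U(z)=\xi_i^{R,U}z_i$ by Lemma~\ref{lem:market}(c). So \eqref{eq:err} gives
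\[
\E\big[L_iJ_U(Y(t)_R)\big]\to e^{-t}\xi_i^{R,U},\qquad
\big|\E\big[L_iJ_U(Y(t)_R)\big]\big|\le Ce^{-\omega_it}.
\]
By dominated convergence, $\Psi(J)_i^{R,U}\to\xi_i^{R,U}$. \qed

\section{Proof of Lemma~\ref{lem:third}}\label{app:third}

Let $\sigma=z(N)$ and $A=\sum_kz_k\nabla^2\pi_k$, all derivatives being taken at $\pp(z)$. Then $\|A^{-1}\|\le1/(\kappa\sigma)$. The minimizer $\pp(z)$ is unique and solves $\sum_kz_k\nabla\pi_k=0$. By the implicit function theorem, it is a $C^2$ function of $z$, including at the non-zero boundary points of $\RR^N_+$. Moreover,
\[
\frac{\partial\pp}{\partial z_j}=-\eta_j,\qquad\text{where }\eta_j=A^{-1}\nabla\pi_j,\qquad\|\eta_j\|\le\frac b{\kappa\sigma}.
\]
The first-order condition gives $f_i=\pi_i(\pp(z))$. Hence $f$ is $C^3$, and $f_{ii}=-\nabla\pi_i\cdot A^{-1}\nabla\pi_i$. Differentiating once more,
\[
f_{iij}=2\,\nabla^2\pi_i[\eta_i,\eta_j]+\nabla^2\pi_j[\eta_i,\eta_i]-\sum_kz_k\nabla^3\pi_k[\eta_i,\eta_i,\eta_j].
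\]
Since $\kappa\le b$, we obtain
\[
|f_{iij}|\le\Big(\frac{3b^3}{\kappa^2}+\frac{b^4}{\kappa^3}\Big)\frac1{\sigma^2}\le\frac{4b^4}{\kappa^3\sigma^2}=\frac K{2\sigma^2},
\]
as claimed. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Aumann, R.~J. and Shapley, L.~S. (1974). \emph{Values of Non-Atomic Games}. Princeton University Press.
\item Bando, K., Hirai, T., Imamura, K. and Mizutani, R. (2026). Core nonemptiness for 2/3-convex games. arXiv:2611.16207.
\item Davis, M. and Maschler, M. (1965). The kernel of a cooperative game. \emph{Naval Research Logistics Quarterly}, 12:223--259.
\item Debreu, G. (1974). Excess demand functions. \emph{Journal of Mathematical Economics}, 1:15--21.
\item Gr\"otschel, M., Lov\'asz, L. and Schrijver, A. (1981). The ellipsoid method and its consequences in combinatorial optimization. \emph{Combinatorica}, 1:169--197.
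\item I\~narra, E. and Usategui, J.~M. (1993). The Shapley value and average convex games. \emph{International Journal of Game Theory}, 22:13--29.
\item Kalai, E. and Samet, D. (1987). On weighted Shapley values. \emph{International Journal of Game Theory}, 16:205--222.
\item Karp, R.~M. (1972). Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, 85--103. Plenum.
\item Mar\'in-Solano, J. and Rafels, C. (1996). Convexity versus average convexity: potential, PMAS, the Shapley value and simple games. Working paper, Universitat de Barcelona.
\item Mas-Colell, A. (1977). Competitive and value allocations of large exchange economies. \emph{Journal of Economic Theory}, 14:419--438.
\item Maschler, M. (1976). An advantage of the bargaining set over the core. \emph{Journal of Economic Theory}, 13:184--192.
\item Maschler, M., Peleg, B. and Shapley, L.~S. (1972). The kernel and bargaining set for convex games. \emph{International Journal of Game Theory}, 1:73--93.
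\item Monderer, D., Samet, D. and Shapley, L.~S. (1992). Weighted values and the core. \emph{International Journal of Game Theory}, 21:27--39.
\item Myerson, R.~B. (1977). Graphs and cooperation in games. \emph{Mathematics of Operations Research}, 2:225--229.
\item van den Nouweland, A. and Borm, P. (1991). On the convexity of communication games. \emph{International Journal of Game Theory}, 19:421--430.
\item Owen, G. (1972). Multilinear extensions of games. \emph{Management Science}, 18:P64--P79.
\item Owen, G. (1977). Values of games with a priori unions. In \emph{Mathematical Economics and Game Theory}, 76--88. Springer.
\item Postlewaite, A. and Rosenthal, R.~W. (1974). Disadvantageous syndicates. \emph{Journal of Economic Theory}, 9:324--326.
\item Schmeidler, D. (1969). The nucleolus of a characteristic function game. \emph{SIAM Journal on Applied Mathematics}, 17:1163--1170.
\item Shapley, L.~S. (1953). A value for $n$-person games. In \emph{Contributions to the Theory of Games II}, 307--317. Princeton University Press.
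\item Shapley, L.~S. (1964). Values of large games VII: A general exchange economy with money. RAND Memorandum RM-4248.
\item Shapley, L.~S. (1971). Cores of convex games. \emph{International Journal of Game Theory}, 1:11--26.
\item Shapley, L.~S. and Shubik, M. (1969). On market games. \emph{Journal of Economic Theory}, 1:9--25.
\item Shapley, L.~S. and Shubik, M. (1975). Competitive outcomes in the cores of market games. \emph{International Journal of Game Theory}, 4:229--237.
\item Skoda, A. and Venel, X. (2022). Weighted average-convexity and cooperative games. arXiv:2206.14112.
\item Slikker, M. (2000). Inheritance of properties in communication situations. \emph{International Journal of Game Theory}, 29:241--268.
\item Sprumont, Y. (1990). Population monotonic allocation schemes for cooperative games with transferable utility. \emph{Games and Economic Behavior}, 2:378--394.
\item Wooders, M.~H. and Zame, W.~R. (1987). Large games: Fair and stable outcomes. \emph{Journal of Economic Theory}, 42:59--93.
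\end{list}

\end{document}
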